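# The Limiting Minimax Risk of Forecasting under Double Censoring in Models with Totally Bounded Observation Laws

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider least squares forecasting of a bounded, doubly censored response, uniformly over all covariate distributions. The model is any family of conditional laws for which the conditional laws of the recorded data lie in a set that is totally bounded in total variation. No independence, positivity, convexity or regularity in the covariate is assumed. For benchmark classes that contain the constants and have Vapnik–Chervonenkis dimension $o(n)$, we prove that the minimax excess risk converges to $\Delta^2/4$. Here $\Delta$ is the largest difference of means between two observationally equivalent mixtures whose supports the model shatters at the same points. Hence, in this setting, the construction of Robins and Ritov is the only obstruction to uniform consistency. In a normal model with arbitrary location functions in $[-1,1]$, uniform consistency is possible under right censoring and impossible under double censoring.

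**Keywords:** Regression function, least squares, double censoring, uniform consistency, shattering, minimax risk.

**Contents:** 1. Introduction. 2. Framework of the Study. 3. Least Squares Estimation. 4. Consistency and Optimality of the Estimator. 5. Study of Three Models. 6. Conclusion.

## 1. Introduction

The best forecast of a response $Y$ from a covariate $X$ under quadratic loss is the regression function
$$r(x)=\mathbb E(Y\mid X=x).$$
When $Y$ is bounded and fully observed, least squares over a class of Vapnik–Chervonenkis (VC) dimension $o(n)$ forecasts asymptotically as well as the best member of the class. This guarantee is uniform over all distributions.

In lifetime studies, $Y$ is often seen exactly only when it falls in a random window $(L,R]$. Turnbull [14] gave a self-consistent estimator of its distribution in 1974. Least squares estimators were shown to be consistent by Kohler, Máthé and Pintér [8] for right censored data and by Kebabi, Laroussi and Messaci [6] for twice censored data. Laroussi and Boustila [9] treat double censoring with Turnbull's weights, and pose the problem under independence of $Y$ and $(L,R)$ given $X$. Their weights do not involve $X$. The underlying unbiasedness identity holds when $(L,R)$ is independent of $(X,Y)$, but not in general.

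When censoring depends on the covariate, several sufficient conditions are known. Ausset, Clémençon and Portier [2] use smoothness in $x$, and the doubly robust transformation of Rubin and van der Laan [13] needs a good estimate of either the response law or the censoring law. Some restriction is unavoidable. Robins and Ritov [12] drew the conditional law at random, independently at many covariate values, so that the data reveal only a mixture. Two mixtures can produce the same data and have different means. Zeng *et al.* [16] quantify this difficulty for discrete covariates.

General criteria for uniform consistency also exist. That of Le Cam and Schwartz [10] is topological and involves the laws of samples of every size. Two-point formulas are available for linear functionals on convex models [3,5,11], and for parameters chosen separately for each unit [11]. Models with independent censoring are typically not convex, and they tie together the laws at different covariate values. In learning theory, Hu and Peale [4] characterize several tasks involving two classes by the size of the sets that both classes shatter.

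The present work determines which models allow uniformly consistent forecasting, and how much is lost in the others. We assume that $Y$ is bounded, that the conditional laws of the recorded data lie in a totally bounded set, and that the covariate law is unrestricted. The model is otherwise arbitrary. For benchmark classes that contain the constants and have dimension $o(n)$, Theorem 4.1 gives the exact limit of the minimax excess risk. It equals the best lower bound that the Robins–Ritov construction can produce. To our knowledge this converse is new. Section 5 shows that consistency can hold even when the response laws and the censoring laws both shatter every finite set.

## 2. Framework of the Study

Let $X$ take values in a measurable space $\mathcal X$, with law $\mu$, and let $L\le R$. Put
$$Z=\max(L,\min(Y,R)),\qquad A=\begin{cases}0&\text{if } L<Y\le R,\\ 1&\text{if } Y>R,\\ 2&\text{if } Y\le L.\end{cases}$$
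The *record* $O$ is $(Z,A)$, or a fixed function of it such as a rounding. The data are $n$ independent copies $(X_i,O_i)$ of $(X,O)$.

A law $\theta$ of $(Y,L,R)$ determines the law $Q_\theta$ of $O$ and the mean $m(\theta)$ of $Y$. We identify $\theta$ with $(Q_\theta,m(\theta))$ and use the distance
$$\rho(\theta,\theta')=\max\{\|Q_\theta-Q_{\theta'}\|,\ |m(\theta)-m(\theta')|\},\qquad \|Q-Q'\|=\sup_{0\le\psi\le1}(Q\psi-Q'\psi).$$
A *model* is a nonempty set $\mathcal H$ of measurable maps from $\mathcal X$ into a set $\Theta$ of such laws. Under $h\in\mathcal H$, the conditional law given $X=x$ is $h(x)$, so that $r(x)=m(h(x))$.

The assumptions are the following.

- **$H_1$, bounded response:** $0\le Y\le1$.
- **$H_2$, total boundedness:** $\{Q_\theta:\theta\in\Theta\}$ is totally bounded for $\|\cdot\|$. Then $\Theta$ is totally bounded for $\rho$. We write $M(\xi)$ for the least number of open balls of radius $\xi$, centred in $\Theta$, that cover it.
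- **$H_3$, benchmark classes:** $\mathcal F_n$ is a class of measurable functions $\mathcal X\to[0,1]$ containing the constants. Its subgraphs have VC dimension $V_n<\infty$.

For measurability, each member of $\mathcal F_n$ is assumed to be the pointwise limit of a sequence from a fixed countable subclass. Likewise, a countable subset of $\mathcal H$ is assumed to approximate each member on each finite subset of $\mathcal X$.

Assumption $H_2$ does not restrict how $h(x)$ varies with $x$. It holds for every model when the record takes finitely many values, and for compact parametric families that are continuous in total variation. It also holds if, given $X$, the response is independent of $(L,R)$ and $Y,L,R$ have densities on $[0,1]$ of uniformly bounded variation. Indeed, the three subdensities of $Z$ are then $f_Y(F_L-F_R)$, $f_R(1-F_Y)$ and $f_LF_Y$.

The excess risk of a forecast $f$ and the minimax excess risk are
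$$\mathcal E_n(f)=\int(f-r)^2d\mu-\inf_{g\in\mathcal F_n}\int(g-r)^2d\mu,\qquad \mathcal M_n=\inf_{\hat f}\ \sup_{\mu,\ h\in\mathcal H}\mathbb E\,\mathcal E_n(\hat f).$$
The infimum is over all estimators, with values in $\mathcal F_n$ or not. Taking for $\mu$ a point mass shows that $\mathcal M_n\ge0$.

For a probability measure $\nu$ on $\Theta$, write $Q_\nu=\int Q_\theta\,d\nu$ and $m(\nu)=\int m\,d\nu$.

**Definition 2.1** The model *$\eta$-shatters* finite sets $U_1,\dots,U_d\subset\Theta$ at points $x_1,\dots,x_d$, not necessarily distinct, if for every $(\theta_j)\in\prod_jU_j$ some $h\in\mathcal H$ satisfies $\rho(h(x_j),\theta_j)\le\eta$ for all $j$.

A *$(d,\eta)$-confounding* consists of points $x_j$ and finitely supported probability measures $\nu_j,\nu_j'$, $1\le j\le d$, such that:

- $\|Q_{\nu_j}-Q_{\nu_j'}\|\le\eta$ for every $j$;
- at these points the model $\eta$-shatters the supports of the $\nu_j$, and it also $\eta$-shatters the supports of the $\nu_j'$.

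Its *gap* is $\min_j\{m(\nu_j)-m(\nu_j')\}$. Let $\omega(d,\eta)\in[0,1]$ be the supremum of these gaps, and put
$$\Delta=\inf_{d\ge1,\ \eta>0}\omega(d,\eta).$$

The function $\omega$ is nonincreasing in $d$ and nondecreasing in $\eta$. Hence $\omega(N,1/N)$ decreases to $\Delta$. A simpler expression for $\Delta$ is given in Proposition 4.1.

## 3. Least Squares Estimation

We apply least squares to synthetic responses. These are computed from the members of the model that pass finitely many tests, and the tests come from a covering lemma.

A *box* in $\Sigma^n$ is a product $\prod_iW_i$ of nonempty subsets of $\Sigma$, called its *sides*. The counting argument below adapts the disambiguation argument of Alon, Hanneke, Holzman and Moran [1]. Related lemmas appear in the theory of combinatorial independence [7].

**Lemma 3.1** *Let $\Sigma$ have $S$ elements, let some of its nonempty subsets be called bad, and let $1\le d\le n$. Suppose that no projection of $K\subset\Sigma^n$ on $d$ coordinates contains a product of bad sets. Then $K$ is covered by at most $\exp\{S^2d\log^2(en/d)\}$ boxes, each having fewer than $d$ bad sides.*

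**Proof:** Let $B=\prod_iW_i$ be a box meeting $K$, and let $J$ be the set of $i$ for which $W_i$ is bad and $|W_i|\ge2$. For $E\subset K\cap B$, let $\operatorname{sh}(E)$ count the sets $I\subset J$ on which $E$ projects onto $\prod_{i\in I}W_i$. The empty set is counted when $E\ne\emptyset$. By hypothesis, $\operatorname{sh}(E)\le(en/d)^d$.

Fix $i\in J$ and put $E_a=\{t\in E:t_i=a\}$. A set $I$ counted for some $E_a$ does not contain $i$ and is counted for $E$. If $I$ is counted for every $a\in W_i$, then $I\cup\{i\}$ is also counted for $E$. Therefore
$$\sum_{a\in W_i}\operatorname{sh}(E_a)\le(|W_i|-1)\operatorname{sh}(E).$$
We can thus fix a symbol $a=a(E,i)\in W_i$ with $\operatorname{sh}(E_a)\le(1-1/S)\operatorname{sh}(E)$.

Given $t\in K\cap B$, start from $E=K\cap B$ and scan $J$ in increasing order. At index $i$, let $a=a(E,i)$.

- If $t_i\ne a$, put $W_i'=W_i\setminus\{a\}$.
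- If $t_i=a$, put $W_i'=\{a\}$, replace $E$ by $E_a$, and mark $i$.

Put $W_i'=W_i$ outside $J$. The box $\prod_iW_i'$ contains $t$ and is determined by the set of marks. Since $t$ always stays in $E$, we have $\operatorname{sh}(E)\ge1$, so there are at most $s=Sd\log(en/d)$ marks. As $s\ge d$, the number of new boxes is at most
$$\sum_{j\le s}\binom nj\le(n/d)^s(1+d/n)^n\le(en/d)^s.$$

Start from $\Sigma^n$ and repeat this refinement on every box. In each round the sides indexed by $J$ shrink and the others are unchanged. After at most $S$ rounds, all bad sides are singletons. Each final box meets $K$, so it has fewer than $d$ such sides. There are at most $(en/d)^{sS}$ final boxes. □

Fix $d\le n$ and $\eta\in\{1/2,1/3,\dots\}$, and put
$$\omega=\omega(d,\eta),\qquad \xi=\eta^4,\qquad k=\eta^{-2}.$$
Let $\Theta_*$ be the set of centres of a cover of $\Theta$ by $M=M(\xi)$ open balls of radius $\xi$. Define
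$$T=\{t\in\Theta_*^n:\ \text{some }h\in\mathcal H\text{ has }\rho(h(X_i),t_i)<\xi\text{ for all }i\}.$$
Call $W\subset\Theta_*^2$ *bad* if it carries a probability measure whose marginals $\nu,\nu'$ satisfy $\|Q_\nu-Q_{\nu'}\|\le\eta$ and $m(\nu)-m(\nu')>\omega$.

View $T\times T$ as a subset of $(\Theta_*^2)^n$. If one of its projections on $d$ coordinates contained a product of bad sets, the corresponding marginals would form a $(d,\eta)$-confounding with gap larger than $\omega$. This is impossible. Lemma 3.1 therefore gives a cover $\mathcal B$ of $T\times T$ by boxes with fewer than $d$ bad sides, and
$$\log|\mathcal B|\le M^4d\log^2(en/d).\tag{3.1}$$

The other sides are handled by the duality used for convex models in [5,11].

**Lemma 3.2** *If $W\neq\emptyset$ is not bad, there is a function $\psi_W$ of the record, with values in $[0,1]$, such that*
$$m(\theta)-m(\theta')\le\omega+\eta^{-1}(Q_\theta\psi_W-Q_{\theta'}\psi_W)\qquad\text{for all }(\theta,\theta')\in W.$$

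**Proof:** For a probability measure on $W$ with marginals $\nu,\nu'$,
$$\min_{0\le\psi\le1}\big\{m(\nu)-m(\nu')-\eta^{-1}(Q_\nu\psi-Q_{\nu'}\psi)\big\}=m(\nu)-m(\nu')-\eta^{-1}\|Q_\nu-Q_{\nu'}\|.$$
This is at most $\omega$ if the norm is at most $\eta$, and it is negative otherwise. The vectors $(Q_\theta\psi)_{\theta\in\Theta_*}$ form a convex set, which is compact by weak-\* compactness. The minimax theorem gives $\psi_W$. □

For $B=\prod_iW_i\in\mathcal B$, put $\psi_{B,i}=\psi_{W_i}$ if $W_i$ is not bad, and $\psi_{B,i}=0$ otherwise.

We identify a function on $\mathcal X$ with its vector of values at the $X_i$. We write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, and $\|\cdot\|_1,\|\cdot\|_2$ for the normalized norms. Other operations on vectors act coordinatewise, and $C$ denotes absolute constants.

By [15, Theorem 2.6.7], $\mathcal F_n$ has an $\eta$-net $\mathcal F^\circ\subset\mathcal F_n$ for $\|\cdot\|_2$ with $\log|\mathcal F^\circ|\le CV_n\log(2/\eta)$. Let
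$$\mathcal G=\{f_0-k^{-1}(f_1+\dots+f_k):\ f_0,\dots,f_k\in\mathcal F^\circ\}\subset[-1,1]^n.$$
For $g_1,\dots,g_k\in\mathcal G$, with positive and negative parts $g_s^\pm$, put
$$G_\pm=\frac1k\sum_{s=1}^kg_s^\pm,\qquad G=\max(G_+,G_-),\qquad w_{su}=\frac{g_s^+g_u^-}{kG},\tag{3.2}$$
where $0/0=0$. Since $g_s^+\le kG$, we have $w_{su}\in[0,1]^n$. The set $\mathcal W$ of all these vectors satisfies
$$\log|\mathcal W|\le\log k^2+k(k+1)\log|\mathcal F^\circ|\le CV_n\eta^{-5}.\tag{3.3}$$

All objects so far depend on the data only through the covariates. The estimator is obtained as follows.

1. **Testing.** Accept $t\in T$ if, for all $B\in\mathcal B$ and $w\in\mathcal W$,
$$\Big|\frac1n\sum_{i=1}^nw_i\big(\psi_{B,i}(O_i)-Q_{t_i}\psi_{B,i}\big)\Big|\le2\xi.\tag{3.4}$$
Let $\mathcal S$ be the set of vectors $m(t)=(m(t_i))_i$ with $t$ accepted.

2. **Synthetic responses.** Choose $Y^*\in[0,1]^n$ minimizing
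$$\max_{g\in\mathcal G,\ v\in\mathcal S}\Big\{\langle g,v-Y^*\rangle-\frac\omega2\|g\|_1\Big\}.\tag{3.5}$$
If $\mathcal S$ is empty, take $Y^*=0$.

3. **Least squares.** Put
$$\hat r_n=\arg\min_{f\in\operatorname{conv}\mathcal F^\circ}\ \frac1n\sum_{i=1}^n(f(X_i)-Y_i^*)^2.$$

## 4. Consistency and Optimality of the Estimator

### 4.1. Result and proof

**Theorem 4.1** *Assume $H_1$, $H_2$, $H_3$. There is an absolute constant $C_0$ such that the following hold for all integers $n,d\ge1$ and all $\eta\in\{1/2,1/3,\dots\}$.*

*(i) If $n\ge C_0\eta^{-16}\big(M(\eta^4)^8d+V_n\big)$, then for every $\mu$ and every $h\in\mathcal H$,*
$$\mathbb P\Big\{\mathcal E_n(\hat r_n)>\frac{\omega(d,\eta)^2}4+24\eta\Big\}\le3e^{-n\eta^8}.$$
*In particular, $\mathcal M_n\le\omega(d,\eta)^2/4+25\eta$.*

*(ii) Even if $\mu$ is revealed to the estimator,*
$$\mathcal M_n\ge\frac{\omega(d,\eta)^2}4-7n\eta-\frac{3n^2}{d\eta^2}.$$

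*(iii) If $V_n/n\to0$, then*
$$\lim_{n\to\infty}\mathcal M_n=\frac{\Delta^2}4.$$
*For suitable $d_n,\eta_n$, the estimator $\hat r_n$ attains this limit, and $\limsup_n\mathcal E_n(\hat r_n)\le\Delta^2/4$ almost surely for every $\mu$ and $h\in\mathcal H$.*

**Proof:** There are five steps, of which the first three prove (i).

- **The first step: the accepted vectors are close to one another.**

Choose $t^*\in T$, depending on the covariates only, with $\rho(h(X_i),t_i^*)<\xi$ for all $i$. Given the covariates, the $O_i$ are independent with laws $Q_{h(X_i)}$. By Hoeffding's inequality, $t^*$ is rejected with probability at most $2|\mathcal B||\mathcal W|e^{-2n\xi^2}$.

Since $\log^2(eu)\le C\sqrt u$ for $u\ge1$, (3.1) and (3.3) give $\log(|\mathcal B||\mathcal W|)\le n\eta^8$ when $C_0$ is large. Thus $t^*$ is accepted with probability at least $1-2e^{-n\eta^8}$. We work on this event.

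Let $t,t'$ be accepted, and let $B\in\mathcal B$ contain $(t,t')$. Apply Lemma 3.2 on the sides that are not bad, and the bound $m(t_i)-m(t_i')\le1$ on the others. Multiply by $w_i$, average, and use (3.4) for both $t$ and $t'$. Since $d/n\le\eta^3$, we obtain for all $w\in\mathcal W$
$$\langle w,m(t)-m(t')\rangle\le\omega\|w\|_1+\frac{4\xi}\eta+\frac dn\le\omega\|w\|_1+5\eta^3.\tag{4.1}$$

- **The second step: the synthetic responses act as a midpoint.**

We show that
$$\langle g,v-Y^*\rangle\le\frac\omega2\|g\|_1+6\eta\qquad(g\in\mathcal G,\ v\in\mathcal S).\tag{4.2}$$
By the minimax theorem, the minimum of (3.5) equals the maximum, over laws $\pi$ on $\mathcal G\times\mathcal S$, of
$$\Gamma(\pi)=\mathbb E_\pi\Big[\langle g,v\rangle-\frac\omega2\|g\|_1\Big]-\|(\mathbb E_\pi g)^+\|_1.$$
Let $\pi_k$ be the empirical law of $k$ independent draws $(g_s,v_s)$ from $\pi$. The expected $\|\cdot\|_1$-distance between $k^{-1}\sum_sg_s$ and $\mathbb E_\pi g$ is at most $k^{-1/2}=\eta$. Hence $\Gamma(\pi)\le\mathbb E\,\Gamma(\pi_k)+\eta$.

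With the notation (3.2), we have in each coordinate
$$\begin{aligned}\frac1k\sum_sg_sv_s-\frac1k\sum_{s,u}w_{su}(v_s-v_u)&=\Big(1-\frac{G_-}G\Big)\frac1k\sum_sg_s^+v_s-\Big(1-\frac{G_+}G\Big)\frac1k\sum_sg_s^-v_s\\&\le\Big(1-\frac{G_-}G\Big)G_+=(G_+-G_-)^+.\end{aligned}$$
Moreover, $k^{-1}\sum_{s,u}w_{su}=\min(G_+,G_-)\le(G_++G_-)/2$. Together with (4.1), this yields
$$\Gamma(\pi_k)\le\frac1k\sum_{s,u}\big(\omega\|w_{su}\|_1+5\eta^3\big)-\frac\omega2\|G_++G_-\|_1\le5k\eta^3=5\eta.$$
This proves (4.2).

- **The third step: the risk of least squares.**

Let $f\in\mathcal F^\circ$ and $g=f-\hat r_n$. By Maurey's argument, that is, by drawing $k$ functions from the convex combination defining $\hat r_n$, there is $\tilde g\in\mathcal G$ with $\|g-\tilde g\|_2\le\eta$. Apply (4.2) to $\tilde g$ and $m(t^*)$, which is within $\xi$ of $r$ in each coordinate. This gives
$$\langle g,r-Y^*\rangle\le\frac\omega2\|g\|_2+9\eta.$$
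Since $\hat r_n$ is the projection of $Y^*$ on a convex set containing $f$,
$$\begin{aligned}\|\hat r_n-r\|_2^2-\|f-r\|_2^2&=\|\hat r_n-Y^*\|_2^2-\|f-Y^*\|_2^2+2\langle g,r-Y^*\rangle\\&\le-\|g\|_2^2+\omega\|g\|_2+18\eta\le\frac{\omega^2}4+18\eta.\end{aligned}$$
Passing from $\mathcal F^\circ$ to $\mathcal F_n$ adds at most $2\eta$.

It remains to replace empirical norms by integrals. Put
$$D_n=\sup_{f\in\operatorname{conv}\mathcal F_n}\Big|\|f-r\|_2^2-\int(f-r)^2d\mu\Big|.$$
A class and its convex hull have the same Rademacher average. Symmetrization, contraction and the entropy integral [15] therefore give $\mathbb ED_n\le C\sqrt{V_n/n}\le\eta$. By the bounded differences inequality, $\mathbb P(D_n>2\eta)\le e^{-2n\eta^2}$. Outside this event the replacement costs at most $4\eta$, which proves the probability bound in (i). The bound on $\mathcal M_n$ follows from $\mathcal E_n(\hat r_n)\le1$ and $3e^{-n\eta^8}\le\eta$.

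- **The fourth step: the lower bound.**

This step follows the idea of [12]. We may assume $\omega(d,\eta)>0$. Take a $(d,\eta)$-confounding with gap $\gamma>0$. Some $D\ge d\eta^2$ of the pairs $(m(\nu_j),m(\nu_j'))$ lie in one square of side $\eta$. Keep these, numbered $1,\dots,D$, and put
$$a=m(\nu_1),\qquad a'=m(\nu_1'),\qquad \mu=D^{-1}\sum_j\delta_{x_j}.$$
Write $X_i=x_{J_i}$ with independent uniform indices $J_i$, which we include in the data.

Draw independent $\theta_j\sim\nu_j$, and take $h\in\mathcal H$ with $\rho(h(x_j),\theta_j)\le\eta$ for all $j$. Let $\hat f$ be any estimator, truncated to $[0,1]$ without loss. Comparison with the constant $a$ gives $\mathcal E_n(\hat f)\ge\Lambda-2\eta$, where
$$\Lambda=\frac1D\sum_j\Big[(\hat f(x_j)-a)^2-2(\hat f(x_j)-a)(m(\theta_j)-a)\Big]\in[-1,1].$$

Now draw $O_i$ from $Q_{\theta_{J_i}}$ instead of $Q_{h(X_i)}$. This changes $\mathbb E\Lambda$ by at most $2n\eta$. Let $P$ be the resulting marginal law of the data. Given these data, $\theta_j$ still has law $\nu_j$ at every unsampled index, and at most $n$ indices are sampled. The maximal risk of $\hat f$ is therefore at least
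$$\mathbb E_P\frac1D\sum_j(\hat f(x_j)-a)^2-4\eta-2n\eta-\frac{2n}D.\tag{4.3}$$
The same bound holds with $a'$ and the law $P'$ built from the $\nu_j'$.

Given distinct indices $J_i$, the records are independent, with laws $Q_{\nu_{J_i}}$ under $P$ and $Q_{\nu'_{J_i}}$ under $P'$. Hence $\|P-P'\|\le n\eta+n^2/(2D)$. Average the two versions of (4.3) and use $(u-a)^2+(u-a')^2\ge\gamma^2/2$. The maximal risk is then at least $\gamma^2/4-7n\eta-3n^2/D$. Taking the supremum over confoundings proves (ii).

- **The fifth step: the limit.**

In (ii), let $d\to\infty$ and then $\eta\to0$. This gives $\mathcal M_n\ge\Delta^2/4$ for every $n$.

Conversely, let $N_n$ be the largest integer $N\ge2$ for which the condition in (i) holds with $d=N$ and $\eta=1/N$. Since $V_n/n\to0$, it exists for large $n$ and tends to infinity. With $d_n=N_n$ and $\eta_n=1/N_n$, part (i) gives the limit. Finally $n\eta_n^8\ge\sqrt n$, so the Borel–Cantelli lemma gives the almost sure statement. □

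**Corollary 4.1** *Under $H_1$ and $H_2$, the following are equivalent:*

*(a) $\Delta=0$;*

*(b) $\mathbb EY$ can be estimated consistently, uniformly over $\mu$ and $h\in\mathcal H$;*

*(c) $\mathcal M_n\to0$ for every sequence of classes satisfying $H_3$ and $V_n/n\to0$.*

**Proof:** When $\mathcal F_n$ consists of the constants, $\hat r_n$ is constant and $\mathcal E_n(c)=(c-\mathbb EY)^2$. So the minimax quadratic risk for $\mathbb EY$ also tends to $\Delta^2/4$, and Theorem 4.1 gives the equivalences. □

**Corollary 4.2** *Assume $H_1$, $H_2$, $H_3$, with $\mathcal F_n$ not depending on $n$ and $M(\xi)$ bounded by a polynomial in $1/\xi$. Then $\mathcal M_n-\Delta^2/4=O(n^{-c})$ for some $c>0$ if and only if $\omega(N,1/N)-\Delta=O(N^{-c'})$ for some $c'>0$.*

**Proof:** Here $N_n$ grows at least like a power of $n$, so (i) gives sufficiency. For necessity, (ii) with $d=n^7$ and $\eta=n^{-2}$ gives
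$$\big(\omega(n^7,n^{-7})-\Delta\big)^2\le\omega(n^7,n^{-2})^2-\Delta^2\le4\mathcal M_n-\Delta^2+40/n.$$
Monotonicity extends the bound to all $N$. □

The proofs use $\theta$ only through the pair $(Q_\theta,m(\theta))$. Under the same assumptions, Theorem 4.1 thus holds for any other kind of incomplete record. It also holds when $m$ is any $[0,1]$-valued feature of the conditional law, such as a median.

### 4.2. Computation of $\Delta$

Call a pair $(U,U')$ of subsets of $\Theta$ *free* if the following holds. For all finite $U_0\subset U$ and $U_0'\subset U'$, all $d$ and all $\eta>0$, there are $d$ points at which the model $\eta$-shatters both $(U_0,\dots,U_0)$ and $(U_0',\dots,U_0')$.

**Proposition 4.1** *If $\Theta$ is compact, then*
$$\Delta=\max\big\{m(\nu)-m(\nu'):\ Q_\nu=Q_{\nu'}\text{ and }(\operatorname{supp}\nu,\operatorname{supp}\nu')\text{ is free}\big\},$$
*where $\nu,\nu'$ range over the Borel probability measures on $\Theta$.*

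**Proof:** Given such a pair, move each measure to a finite $\eta/2$-net of its support. This shows $\omega(d,\eta)\ge m(\nu)-m(\nu')-\eta$ for all $d,\eta$. Hence $\Delta\ge m(\nu)-m(\nu')$.

Conversely, for each $l$ take a $(d,1/l)$-confounding with gap at least $\Delta-1/l$, and move its measures to a finite $1/l$-net of $\Theta$. If $d$ is large enough, $l$ of its indices share the same pair of supports $(U_l,U_l')$. These sets are $2/l$-shattered at the same $l$ points. The measures $\nu^l,\nu'^l$ at one of these indices satisfy
$$\|Q_{\nu^l}-Q_{\nu'^l}\|\le3/l,\qquad m(\nu^l)-m(\nu'^l)\ge\Delta-3/l.$$

Along a subsequence they converge weakly to some $\nu,\nu'$. The maps $m$ and $\theta\mapsto Q_\theta\psi$ are continuous, so $Q_\nu=Q_{\nu'}$ and $m(\nu)-m(\nu')\ge\Delta$. Along this subsequence, every point of $\operatorname{supp}\nu$ is a limit of points of $U_l$, and likewise for $\nu'$. The pair of supports is therefore free. □

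## 5. Study of Three Models

In this section $\mathcal X=\mathbb R$, $O=(Z,A)$, and $Y$ is independent of $(L,R)$ given $X$.

### 5.1. Normal Location Model

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\varepsilon,\varepsilon'$ be standard normal, independent of each other and of $X$. Consider
$$Y=\Phi(a(X)+\varepsilon),\qquad L=\Phi(c(X)+\varepsilon'),\qquad R=\Phi(c(X)+1+\varepsilon'),$$
where $a,c:\mathbb R\to[-1,1]$ are arbitrary Borel functions.

**Proposition 5.1** *In this model $\Delta>0$. If left censoring is removed by setting $L=0$, then $\Delta=0$.*

**Proof:** In both cases $m=\Phi(a/\sqrt2)$ determines $a$, and $\mathbb P(A=1)$ determines $c-a$. Thus $\Theta$ is homeomorphic to $[-1,1]^2$. Every pair of subsets is free. By Proposition 4.1, $\Delta>0$ exactly when some finite signed measure $\sigma$ on the square has $\int Q_\theta\,d\sigma=0$ and $\int m\,d\sigma\ne0$. We work on the scale $z=\Phi^{-1}(Z)$.

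*Right censoring.* The subdensity of the exact observations is $\varphi(z-a)\{1-\Phi(z-c-1)\}$. If $\int Q_\theta\,d\sigma=0$, then for real $z$
$$F(z):=\int e^{az-a^2/2}d\sigma=\int e^{az-a^2/2}\,\Phi(z-c-1)\,d\sigma.$$
Hence $F$ decays faster than every exponential as $z\to-\infty$. It is entire of exponential type, and bounded on the imaginary axis by a constant $B$.

For $\lambda>0$, apply the Phragmén–Lindelöf principle to $e^{-\lambda z}F(z)$, first in the two left quadrants and then in the left half-plane. This gives $|F(z)|\le Be^{\lambda z}$ for $z<0$. Letting $\lambda\to\infty$ shows that $F=0$. So the $a$-marginal of $\sigma$ vanishes, and $\int m\,d\sigma=0$.

*Double censoring.* The law of the record is determined by the two censored subdensities and the distribution function of $z$. These are
$$\varphi(z-c)\Phi(z-a),\qquad \varphi(z-c-1)\{1-\Phi(z-a)\},\qquad \Phi(z-c-1)+\Phi(z-a)\int_0^1\varphi(z-c-u)\,du.$$
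Take $d\sigma=\partial_av\,da\,dc$, with $v$ smooth and compactly supported in the open square, and put
$$I_u(z)=\iint\varphi(z-a)\varphi(z-c-u)\,v\,da\,dc.$$
Integration by parts shows that $\int Q_\theta\,d\sigma=0$ as soon as $I_0=I_1=\int_0^1I_u\,du=0$. With $s=a+c$ and $y=c-a$, we have
$$\varphi(z-a)\varphi(z-c-u)=\kappa(y+u)\,p_z(s+u),\qquad \kappa(y)=e^{-y^2/4},\quad p_z(s)=\frac{e^{-(z-s/2)^2}}{2\pi}.$$

Let $\bar\kappa(y)=\int_0^1\kappa(y+u)\,du$. The functions $1,\kappa(y),\bar\kappa(y),\kappa(y+1)$ are analytic, and each is negligible compared with the preceding one as $y\to+\infty$. They are therefore linearly independent on every interval. Choose smooth $b_0,b_1,\chi$, compactly supported in $(-1/4,1/4)$, such that $b_0,b_1$ are orthogonal to $\kappa(y)$ and $\kappa(y+1)$, and
$$\int b_0=1,\qquad\int b_1=0,\qquad\int b_1\bar\kappa=1,\qquad\int\chi=1.$$
Put $E_i(u)=\mathbb 1_{[0,1]}(u)\int b_i(y)\kappa(y+u)\,dy$ and
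$$v=b_0(y)\,(\chi*E_1)(s)-b_1(y)\,(\chi*E_0)(s).$$
This function is supported in $(-1/4,3/4)^2$, and $\iint v\,da\,dc=1/2$. For $0\le u\le1$,
$$I_u(z)=\frac12\int p_z(s+u)\big[E_0(u)(\chi*E_1)(s)-E_1(u)(\chi*E_0)(s)\big]ds.$$
It vanishes at $u=0$ and $u=1$. Its integral over $u$ vanishes because $E_0*\chi*E_1=E_1*\chi*E_0$.

These identities persist when $v$ is translated by $(\tau,\tau)$. The analytic function $\tau\mapsto\iint m'(a+\tau)\,v\,da\,dc$ has integral $1/2$ over $\mathbb R$, so it is nonzero at some $|\tau|<1/4$. For this translate, $\int m\,d\sigma\ne0$. □

### 5.2. Common Clock Model

Given $X=x$, let the response time, the left limit and the width of the window be independent exponential variables with rates
$$\lambda(x),\qquad\alpha(x)\lambda(x),\qquad\beta(x)\lambda(x).$$
All times are then mapped into $[0,1]$ by $t\mapsto t/(1+t)$. The three functions take values in $[1,2]$. The speed $\lambda$ is an arbitrary Borel function, while $\alpha$ and $\beta$ belong to a class whose subgraphs have finite VC dimension.

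**Proposition 5.2** *In this model $\Delta=0$.*

**Proof:** For given parameter values,
$$\mathbb P(A=2)=\frac1{1+\alpha},\qquad\mathbb P(A=1)=\frac{\alpha\beta}{(1+\alpha)(1+\beta)},\tag{5.1}$$
and $m$ determines $\lambda$. So $\Theta$ is homeomorphic to $[1,2]^3$.

Let $\nu,\nu'$ be as in Proposition 4.1. On each support $(\alpha,\beta)$ is constant, since otherwise the subgraphs would shatter sets of every size. By (5.1), the two constants agree. On the original time scale the observed time is $Z_0/\lambda$, where the law of $Z_0$ depends only on $(\alpha,\beta)$ and has finite positive moments. Hence $1/\lambda$ has the same moments under $\nu$ and $\nu'$. Being bounded, it has the same law, and $m(\nu)=m(\nu')$. □

Here, as in the right censored normal model, the response law and the censoring law both shatter every finite set. Neither can be estimated uniformly consistently, yet forecasting is uniformly consistent in the sense of Corollary 4.1.

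### 5.3. Comparison with the Unrestricted Model

Let $Y\in[0,1]$, $L$ and $R$ take values in a fixed finite set containing $-1,0,1$. Besides conditional independence, assume only that $\mathbb P(L<t\le R\mid X)\ge b>0$ for $0\le t\le1$. This is the conditional form of the positivity assumption in [9], and it is essentially the situation of [12]. Then
$$\Delta=\frac{1-b}{1+b}.$$

Indeed, let $p,p'$ be the laws of $Y$ under two mixtures with the same law of the record. The law of the exact observations lies between $bp$ and $p$, and also between $bp'$ and $p'$. For any set $B$, adding $p'(B)\ge bp(B)$ and $p(B^c)\ge bp'(B^c)$ gives $p(B)-p'(B)\le(1-b)/(1+b)$.

For equality, let $\theta_{y,q}$ be the law with $Y=y$ and $L=-1$, in which $R=1$ with probability $q$ and $R=-1$ otherwise. Give weights $1/(1+b)$ and $b/(1+b)$ to $\theta_{1,b},\theta_{0,1}$ under $\nu$, and to $\theta_{0,b},\theta_{1,1}$ under $\nu'$. The records have the same law and the means differ by $(1-b)/(1+b)$. Thus conditional independence and positivity with $b<1$ do not suffice for uniform consistency.

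## 6. Conclusion

For a bounded response and totally bounded observation laws, one shattering constant $\Delta$ determines the limiting minimax excess risk over all covariate distributions. The limit is $\Delta^2/4$ for every sequence of benchmark classes that contain the constants and have VC dimension $o(n)$, and least squares on synthetic responses attains it. The estimator is not claimed to be computationally efficient, and the exponents in the finite-sample bounds have not been optimized. Models that violate $H_2$, and restricted families of covariate laws, are not characterized here.
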